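# Conditions for Local Voltage Control Not to Hunt under Exact AC Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inverters and switched capacitors that respond only to their own voltages may hunt, i.e., never settle. We study hunting under the exact AC power flow equations, with real power injections fixed. Under two loading conditions that can be checked in advance, first-order Volt/VAR inverters converge globally and exponentially to a unique equilibrium, however steep their curves are. The network may be lossy, meshed and unbalanced. For capacitors that switch one at a time, the linearized model says that a deadband of one voltage step prevents hunting. We show that this fails on a four-bus line. On single-phase trees without shunts that meet the two conditions, the rule is repaired by adding the linearization error $\varepsilon$ to the deadband, and in general a term of order $\varepsilon$ is necessary.

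## I. INTRODUCTION

Much of the voltage regulation in distribution networks is local. An inverter moves its reactive power along a Volt/VAR curve, and a capacitor switches when its voltage leaves a deadband. Each action changes the voltages seen by all other devices, so it is not evident that the process ends.

Most of the theory uses a linear power flow model, usually the linearized DistFlow model of [2]. There the sensitivity of voltage to reactive power is a symmetric positive definite matrix, and local control can be read as an algorithm for minimizing a convex function [3], [4], [5]. See also [6], [7], [8]. Reference [9] treats the nonlinear equations by a contraction argument, which limits the slopes of the curves.

Gan, Topcu, Li and Low [1] proved that on a tree the linearized voltage is an upper bound on the true one. They used this bound to obtain an exact convex relaxation of a modified optimal power flow problem, and measured the modification by the largest gap $\varepsilon$ between the two voltages. We ask what the same gap does to feedback control. Its small size does not settle the question, because steep curves amplify small errors and because the true sensitivity matrix is not symmetric.

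This work makes four contributions.

1. We show that capacitors can hunt although every deadband exceeds the capacitor's own step by a fixed fraction of $\varepsilon$ (Theorem 1).
2. We prove that under two explicit loading conditions the map from reactive powers to log-voltages is strictly monotone, also on lossy, meshed and unbalanced networks. This gives global exponential stability of first-order Volt/VAR control with arbitrary slopes and time constants (Theorem 2). We know of no earlier result for the exact equations that leaves the slopes unrestricted.
3. On single-phase trees without shunts that meet the conditions, a deadband of one step plus $\varepsilon$ prevents hunting in every switching order. More than one step plus $2\varepsilon$ suffices when inverters are present and have time to settle (Theorem 3).
4. For equal capacitors with equal deadbands on very lightly loaded single-phase networks, switching the worst violator first replaces the term $\varepsilon$ by a small multiple of the step (Theorem 4).

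Section II states the problem and the counterexample. Section III gives the conditions and the positive results. Section IV contains the main proofs and relates them to earlier work.

## II. THE LOCAL VOLTAGE CONTROL PROBLEM

### A. The Network

A *node* is one phase of a bus other than the substation, whose voltage is fixed. Number the nodes $1,\dots,N$, and write $\mathrm j=\sqrt{-1}$. The voltages $V$, current injections $I$ and power injections $s=p+\mathrm jq$ satisfy

$$I=Y(V-E),\qquad s_i=V_i\overline{I_i}. \tag{1}$$

Here $Y$ is the admittance matrix with the substation removed, and $E$ is the no-load voltage. Define $Z:=Y^{-1}$ and the Hermitian matrices

$$G:=\frac{Y+Y^H}{2},\qquad B:=\frac{Y^H-Y}{2\mathrm j},$$

so that $Y=G-\mathrm jB$. Let $v_i:=|V_i|^2$ and $h_i:=\log|V_i|$. The vector $p$ is constant, and (1) holds at every instant. We always use the high-voltage solution, which Lemma 1 specifies.

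**Remark 1:** Model (1) allows loops, shunts, mutual impedances and unequal $r/x$ ratios. Devices are connected between a node and ground. As in [1], loads and capacitors are power injections.

**Definition 1:** A network is *simple* if it is connected and single-phase, has no shunts, has substation voltage 1, and every line $e$ has impedance $z_e=r_e+\mathrm jx_e$ with $r_e\ge0$ and $x_e>0$.

In a simple network $E$ is the all-ones vector, and $B$ is the grounded Laplacian with weights $b_e=x_e/|z_e|^2$.

In a simple tree, let $\mathcal P_i$ be the set of lines between the substation and node $i$. Let $R_{ik}$ and $X_{ik}$ be the total resistance and reactance of $\mathcal P_i\cap\mathcal P_k$, and put

$$v^{\rm lin}:=\mathbf 1+2Rp+2Xq .$$

Every solution of (1) satisfies $v_i\le v_i^{\rm lin}$ for all $i$ [1, Lemma 1].

### B. The Controllers

*Inverters.* Node $i$ has an inverter output $u_i\in[\underline u_i,\overline u_i]$. If the node has no inverter, this interval is $\{0\}$. The output obeys

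$$\dot u_i=\psi_i(u_i,h_i). \tag{2}$$

We assume that $\psi_i$ is locally Lipschitz and nonincreasing in each argument, and that $\psi_i(\underline u_i,\cdot)\ge0\ge\psi_i(\overline u_i,\cdot)$. The inverters have *leak* $\alpha\ge0$ if every $\psi_i(u,h)+\alpha u$ is nonincreasing in $u$.

**Remark 2:** The standard Volt/VAR controller is $\tau_i\dot u_i=f_i(|V_i|)-u_i$, where $f_i$ is a nonincreasing Lipschitz curve with values in $[\underline u_i,\overline u_i]$. It has leak $\alpha=1/\max_i\tau_i$. With a ramp-rate limit it is still of the form (2), with leak 0.

*Capacitors.* Capacitor $k\in\{1,\dots,n\}$ sits at node $i(k)$ and has rating $\sigma_k>0$ and state $y_k\in\{0,1\}$. It may switch on only when $v_{i(k)}<v_k^{\rm on}$, and off only when $v_{i(k)}>v_k^{\rm off}$. Its *deadband* is $v_k^{\rm off}-v_k^{\rm on}$. Capacitors operate one at a time, in any order unless stated otherwise.

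**Definition 2:** The capacitors *can hunt* if there is an infinite sequence of permitted operations.

The reactive injection is

$$q_i=q_i^0+u_i+\sum_{k:\,i(k)=i}\sigma_ky_k ,$$

with $q^0$ constant. Let $\mathcal Q$ be the box of values of $q$ obtained by letting each $u_i$ range over its interval and each $y_k$ over $[0,1]$. In a simple tree define the *step* of capacitor $k$ and, following [1], the linearization error:

$$\delta_k:=2X_{i(k)i(k)}\sigma_k,\qquad \varepsilon:=\max_{q\in\mathcal Q}\max_i\,(v_i^{\rm lin}-v_i).$$

The *exact step* $\delta_k^{\rm ex}$ is the largest change of $v_{i(k)}$ that one operation of capacitor $k$ can cause.

### C. One Step Is Not Always Enough

In the linear model, capacitors with deadbands of at least $\delta_k$ cannot hunt. The exact model behaves differently at arbitrarily light load.

**Theorem 1:** Consider the simple line $0$–$1$–$2$–$3$, where line $e$ joins buses $e-1$ and $e$. Assume $r_3>0$ and $r_1/x_1\ne r_2/x_2$. Let there be no inverters, and let the only load be a reactive load $t$ at bus 3. There are $c,t_0>0$, depending only on the impedances, with the following property.

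For every $t\in(0,t_0)$ and $m\ge1$, one can place $m$ capacitors of rating at most $t/m$ at each of buses 1, 2, 3 so that $\varepsilon\ge ct^2$,

$$v_k^{\rm off}-v_k^{\rm on}\ge\max\{\delta_k,\delta_k^{\rm ex}\}+c\varepsilon\quad\text{for all }k,$$

and the capacitors can hunt. For $m=1$ there is a cycle of six states, in each of which exactly one operation is permitted.

**Proof:** In Appendix B.

For $m=1$, no coordination of time delays can break this cycle. Large $m$ shows that no fixed multiple of the step is a safe deadband for every switching order.

## III. CONDITIONS THAT PREVENT HUNTING

### A. The Conditions

Let $\hat s_i:=\max_{q\in\mathcal Q}|p_i+\mathrm jq_i|$. Choose voltage floors $\nu_i>0$ and put $D:=\operatorname{diag}(\hat s_i/\nu_i^2)$.

- **C1:** $B-D$ is positive definite.
- **C2:** $\sum_k|Z_{ik}|\hat s_k/\nu_k<|E_i|-\nu_i$ for all $i$.

Both conditions involve only the network, the loads and the device ratings. C1 implies that $Y$ is invertible.

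**Lemma 1:** Under C1 and C2, for every $s$ with $|s_i|\le\hat s_i$ for all $i$, equation (1) has exactly one solution with $|V_i|\ge\nu_i$ for all $i$. It depends smoothly on $s$, and $|V_i-E_i|<|E_i|-\nu_i$.

**Proof:** In Appendix A.

### B. Inverters

**Theorem 2:** Let any network (1) satisfy C1 and C2, and hold the capacitors fixed.

(i) Every solution of (2) satisfies $\dot u(t)\to0$ and approaches the set of equilibria.

(ii) If the leak $\alpha$ is positive, there is exactly one equilibrium $u^*$, and

$$\|u(t)-u^*\|_2\le Ke^{-\alpha t/2}.$$

The constant $K$ is independent of the initial condition and of the capacitor states.

For standard controllers the rate is $1/(2\max_i\tau_i)$. It depends on neither the slopes nor the network.

**Remark 3:** The constant in C1 cannot be improved. For any $\beta>1$, part (ii) fails if C1 is weakened to $\beta B\succ D$.

To see this, take one line with $z=1+\mathrm jx$ and $p=0$. Let $|q|\le\beta'x$ with $1<\beta'<\beta$, and let $\nu=1-2\beta x$. For small $x$, both C2 and $\beta B\succ D$ hold. Differentiating $1=v-2xq+|z|^2q^2/v$ shows that $dv/dq$ has the sign of $x-|z|^2q/v$, which is negative near $q=\beta'x$. A steep curve through such a point makes it an unstable equilibrium.

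### C. Capacitors

**Theorem 3:** Let a simple tree satisfy C1 and C2.

(i) Without inverters, the capacitors cannot hunt if $v_k^{\rm off}-v_k^{\rm on}\ge\delta_k+\varepsilon$ for all $k$.

(ii) Let the inverters have positive leak, and let $v_k^{\rm off}-v_k^{\rm on}>\delta_k+2\varepsilon$ for all $k$. Then there is a $T$ such that every run whose capacitor operations are at least $T$ apart has finitely many operations and converges to an equilibrium.

Theorems 1 and 3(i) show that, for arbitrary switching order, the margin needed above one step is of order $\varepsilon$. When the steps are much smaller than $\varepsilon$, a suitable order does better.

Define the *violation* of capacitor $k$ as $\frac12\log(v_k^{\rm on}/v_{i(k)})$ if it is off, and as $\frac12\log(v_{i(k)}/v_k^{\rm off})$ if it is on. Under the *worst-first* rule, the capacitor that operates has the largest violation. This idealizes inverse-time relays.

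For a simple network with a common floor $\nu$, let

$$\lambda:=\max_e|z_e|/x_e,\qquad \zeta:=\max\{1-\nu,\ \text{spectral radius of }B^{-1}D\}.$$

**Theorem 4:** Let a simple network, possibly meshed, satisfy C1 and C2 with a common floor and have no inverters. Let all $n$ capacitors have the same rating $\sigma$ and the same logarithmic deadband $\Delta=\frac12\log(v_k^{\rm off}/v_k^{\rm on})$. Put $\delta:=\sigma\max_{i,\,q\in\mathcal Q}\partial h_i/\partial q_i$. If

$$\theta:=20\lambda^3\zeta\,(2+\log_2n)<1\qquad\text{and}\qquad\Delta\ge\frac{\delta}{1-\theta},$$

then the capacitors cannot hunt under the worst-first rule.

**Proof:** In Appendix C.

### D. Checking the Conditions

In a simple tree, let $\hat S_e$ be the sum of $\hat s_i$ over the nodes downstream of line $e$, and define

$$\xi:=\max_i\sum_{e\in\mathcal P_i}|z_e|\hat S_e .$$

This is a first-order bound on the worst per-unit voltage deviation. We have $\sum_k|Z_{ik}|\hat s_k\le\xi$. Also $(B^{-1})_{ik}=\sum_{e\in\mathcal P_i\cap\mathcal P_k}|z_e|^2/x_e$, so the row sums of $B^{-1}D$ are at most $\lambda\xi/\nu^2$. Hence C1 and C2 hold if

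$$\lambda\xi<\nu^2,\qquad \xi<\nu(1-\nu).$$

Table I lists three cases, each valid for any number of buses. The last includes the whole $r/x$ range that [1] regards as practical.

**TABLE I. Simple trees that satisfy C1 and C2**

| all $r_e/x_e$ at most | $\xi$ at most | $\nu$ |
|---|---|---|
| 1 | 0.24 | 0.59 |
| 3 | 0.18 | 0.76 |
| 10 | 0.08 | 0.91 |

The hypothesis $\theta<1$ of Theorem 4 is far more restrictive. That theorem describes the light-load limit and is not a design rule.

## IV. PROOF OF THE MAIN RESULTS

The linear theory uses two properties of the sensitivity matrix, positivity and symmetry. In the exact model we show that positivity survives, and that inverters need nothing more. The failure of symmetry is what drives Theorem 1.

### A. The Sensitivity Identity

**Lemma 2:** Assume C1 and C2, and let $M:=\partial h/\partial q$ at a point of $\mathcal Q$. For $d,d'\in\mathbb R^N$, let $w,w'$ be the derivatives of $V$ with respect to $q$ in these directions. Then

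$$d'^{\,T}Md=\operatorname{Re}(w'^HBw)+\operatorname{Im}(w'^HGw)+\operatorname{Im}\sum_i\frac{s_iw_iw_i'}{V_i^2}. \tag{3}$$

Moreover there is a $c_0>0$ such that $d^TMd\ge c_0\|d\|_2^2$ throughout $\mathcal Q$.

**Proof:** Differentiating (1) in the direction $d'$ gives

$$\mathrm jd_i'=\frac{s_iw_i'}{V_i}+V_i\overline{(Yw')_i}. \tag{4}$$

Multiply by $w_i/V_i$ and sum over $i$. The last term becomes $w'^H(G+\mathrm jB)w$. Since $(Md)_i=\operatorname{Re}(w_i/V_i)$, the imaginary part of the resulting equation is (3).

For $d'=d$ the term containing $G$ vanishes. Since $|s_i|/|V_i|^2\le D_{ii}$,

$$d^TMd\ge w^H(B-D)w .$$

By (4), $d\ne0$ implies $w\ne0$, so the right side is positive. Compactness gives $c_0$. ∎

The first and last terms of (3) are symmetric in $d$ and $d'$. All asymmetry therefore comes from the conductance matrix $G$.

### B. The Proofs of Theorems 2 and 3

Let $\mathcal H$ be a compact interval containing every $h_i(q)$ with $q\in\mathcal Q$. Define

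$$S_i(u,h):=\max_{a\in\mathcal H}\int_h^a\psi_i(u,b)\,db .$$

This function is nonnegative and Lipschitz on $[\underline u_i,\overline u_i]\times\mathcal H$. Let $\mathrm D^+$ denote the upper right derivative in time.

**Lemma 3:** Along every solution of (2), $\mathrm D^+S_i\le-\alpha S_i-\dot u_i\dot h_i$.

**Proof:** Drop the index $i$. Let $(u,h)$ and $(u',h')$ be the states at times $t$ and $t+\tau$. Then

$$S(u',h')-S(u',h)=-\int_h^{h'}\psi(u',b)\,db=-\dot u\dot h\,\tau+o(\tau).$$

It remains to show that

$$S(u',h)-S(u,h)\le-\alpha S(u,h)\,\tau+o(\tau). \tag{5}$$

If $\psi(u,h)=0$, then $S(u,h)=0$ by monotonicity, and $u'-u=o(\tau)$. So (5) holds.

Suppose $\psi(u,h)>0$. For small $\tau$ we have $u'>u$ and $\psi(u',h)>0$, so a maximizer $a$ for $S(u',h)$ satisfies $a\ge h$. The leak gives

$$S(u',h)\le\int_h^a\psi(u,b)\,db-\alpha(u'-u)(a-h)\le S(u,h)-\alpha(u'-u)(a-h).$$

Monotonicity in the second argument gives $a-h\ge S(u',h)/\psi(u',h)$. Since $u'-u=\psi(u,h)\tau+o(\tau)$, inequality (5) follows.

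The case $\psi(u,h)<0$ is symmetric. ∎

**Proof of Theorem 2:** By Lemma 1, equation (2) is a Lipschitz differential equation on the box of inverter outputs. The sign conditions on $\psi_i$ make this box invariant.

Let $\mathcal S:=\sum_iS_i$. Since $\dot h=M\dot u$, Lemmas 2 and 3 give

$$\mathrm D^+\mathcal S\le-\alpha\mathcal S-c_0\|\dot u\|_2^2 .$$

Let $\mathcal S_{\max}$ be the sum of the maxima of the $S_i$. Since $\mathcal S\ge0$,

$$\int_0^\infty e^{\alpha t}\|\dot u\|_2^2\,dt\le\mathcal S_{\max}/c_0. \tag{6}$$

The function $\dot u$ is Lipschitz in time, so (6) implies $\dot u\to0$. Every limit point of $u(t)$ is then an equilibrium, which proves (i).

If $\alpha>0$, the Cauchy–Schwarz inequality and (6) give

$$\int_t^\infty\|\dot u\|_2\le\Big(\frac{\mathcal S_{\max}}{c_0\alpha}\Big)^{1/2}e^{-\alpha t/2}.$$

Thus $u(t)$ converges to an equilibrium at the stated rate.

Suppose $u\ne u'$ are two equilibria, with log-voltages $h$ and $h'$. Integrating the inequality of Lemma 2 along the segment between them gives $(u-u')^T(h-h')>0$. After exchanging the two if necessary, $u_i>u_i'$ and $h_i>h_i'$ for some $i$. Then $\psi_i(u_i,h_i)<\psi_i(u_i',h_i')$, which is impossible since both are zero. ∎

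**Proof of Theorem 3:** Let $\Phi(q):=(\mathbf 1+2Rp)^Tq+q^TXq$, so that $\nabla\Phi=v^{\rm lin}$. With $u$ fixed, switching capacitor $k$ on or off changes $\Phi$ by

$$\sigma_k\big(v^{\rm lin}_{i(k)}+\delta_k/2\big)\qquad\text{or}\qquad-\sigma_k\big(v^{\rm lin}_{i(k)}-\delta_k/2\big), \tag{7}$$

respectively. Here $v^{\rm lin}$ is evaluated before the operation.

(i) Choose $\pi_k\in[v_k^{\rm on}+\varepsilon+\delta_k/2,\ v_k^{\rm off}-\delta_k/2]$. Switching on requires $v_{i(k)}^{\rm lin}<v_k^{\rm on}+\varepsilon$, and switching off requires $v_{i(k)}^{\rm lin}>v_k^{\rm off}$. By (7), every operation strictly decreases $\Phi-\sum_k\pi_k\sigma_ky_k$. There are finitely many states, so the sequence ends.

(ii) Because the leak is positive, the equation $\psi_i(u,\frac12\log v)=0$ has a unique solution $u=f_i(v)$. The function $f_i$ is continuous and nonincreasing. Restrict it to a compact interval containing all attained values of $v_i$, and extend it to $\mathbb R$ by constants.

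Let $F_i$ be a primitive of $f_i$, and let $C_i(u):=\sup_v[F_i(v)-uv]$. This is a closed convex function whose domain is the range of $f_i$. Define

$$\tilde\Phi(y):=\min_u\Big[\Phi(q(u,y))+\sum_iC_i(u_i)\Big].$$

Let $\tilde u$ be a minimizer and $\tilde v$ its linearized voltage. The optimality condition $-\tilde v_i\in\partial C_i(\tilde u_i)$ says that $\tilde u_i=f_i(\tilde v_i)$.

We compare $\tilde v$ with the exact equilibrium $(u^*,v^*)$ for the same $y$. Let $g:=2X(u^*-\tilde u)$. Then $\tilde v+g$ is the linearized voltage at $u^*$, so

$$g_i-\varepsilon\le v_i^*-\tilde v_i\le g_i. \tag{8}$$

If $g_i>\varepsilon$, then $v_i^*>\tilde v_i$ and hence $u_i^*\le\tilde u_i$. The matrix $X^{-1}$ is the grounded Laplacian with weights $1/x_e$. Write $\nabla_e$ for the difference across line $e$, with all vectors zero at the substation. Then

$$0\ge2\sum_i(u_i^*-\tilde u_i)(g_i-\varepsilon)^+=\sum_e\frac{\nabla_eg\;\nabla_e(g-\varepsilon)^+}{x_e}\ge\sum_e\frac{\big(\nabla_e(g-\varepsilon)^+\big)^2}{x_e}.$$

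Hence $g_i\le\varepsilon$ for all $i$. Similarly, $g_i<0$ implies $u_i^*\ge\tilde u_i$, and testing against $\min\{g_i,0\}$ gives $g_i\ge0$ for all $i$. By (8), $|v_i^*-\tilde v_i|\le\varepsilon$.

Choose $\eta>0$ such that every deadband is at least $\delta_k+2\varepsilon+2\eta$. By Theorem 2 there is a $T$ such that $|v_i-v_i^*|\le\eta$ for all $i$ whenever $y$ has been constant for time $T$. So just before every operation after the first, $|v_i-\tilde v_i|\le\varepsilon+\eta$.

Use $\tilde u$ as a trial point for the new capacitor state. This shows that the change in $\tilde\Phi$ is at most (7), with $\tilde v$ in place of $v^{\rm lin}$. Let $\pi_k$ be the midpoint of the deadband. Then every operation after the first strictly decreases $\tilde\Phi(y)-\sum_k\pi_k\sigma_ky_k$.

The operations therefore stop, and Theorem 2 gives convergence. ∎

### C. Connection with Prior Work

Equation (4) is the linearized power flow equation in the form used by Milano [10]. Monotone operators were applied to power flow in [11], where a domain of monotonicity is found by semidefinite programming. Pairing $q$ with $\log|V|$ removes $G$ from the quadratic form and gives the explicit condition C1.

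The eigenvalue in C1 resembles the generalized short-circuit ratio [12]. Condition C2 is a solvability condition of the kind in [13], [14]. Reference [15] studies the signs of individual voltage sensitivities on trees, which is a different notion of monotonicity. That conductances obstruct energy functions is known from transient stability theory [16].

Lemma 3 adapts the Lyapunov functions for stable games of [17] and their interpretation through passivity in [18]. Theorem 3(i) is Hopfield's energy argument [19] with an error term, as in near-potential games [20]. Appendix B rests on the failure of Kolmogorov's cycle criterion for reversibility. Appendix C uses the dyadic estimate familiar from Young integration [21].

## V. CONCLUSION

Under C1 and C2, first-order Volt/VAR control is globally stable for the exact AC equations, whatever its slopes. Switched capacitors are sensitive to the asymmetry that losses introduce. On simple trees, the extra deadband they need in the worst case is of the order of the linearization error of [1].

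We have not treated measurement delays, tap changers, or simultaneous control of real and reactive power. We do not know whether the waiting time in Theorem 3(ii) or the logarithm in Theorem 4 is necessary.

## APPENDIX

### A. Proof of Lemma 1

If $|I_i|\le\hat s_i/\nu_i$ for all $i$, then C2 shows that $V=E+ZI$ satisfies $|V_i-E_i|<|E_i|-\nu_i$. In particular $|V_i|>\nu_i$. So $I\mapsto(\overline{s_i/V_i})_i$ maps this polydisc continuously into itself, and Brouwer's theorem gives a solution.

Let $V,V'$ be two solutions with magnitudes at least $\nu_i$, and let $w=V'-V$. Then

$$(Yw)^Hw=\sum_is_i\Big(\frac1{V_i'}-\frac1{V_i}\Big)w_i=-\sum_i\frac{s_iw_i^2}{V_iV_i'}.$$

Taking imaginary parts gives $w^HBw\le w^HDw$, so $w=0$ by C1.

A vector $w$ in the kernel of the derivative of $V\mapsto s$ satisfies $(Yw)^Hw=-\sum_is_iw_i^2/V_i^2$, so it also vanishes. The inverse function theorem and uniqueness now give smoothness. ∎

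### B. Proof of Theorem 1

For small $t$, C1 and C2 hold with $\nu_i=1/2$, and $v$ is a smooth function of $q$ near 0. Constants below depend only on the impedances.

*Step 1: the asymmetry.* Write $R_i=R_{ii}$, $X_i=X_{ii}$ and $\rho_i=R_i/X_i$. Let $\ell_e$ be the squared current magnitude on line $e$. Summing the DistFlow equations [1], [2] along the line gives

$$v_i=v_i^{\rm lin}-\sum_ec_{ie}\ell_e,\qquad 
c_{ie}=\begin{cases}2(R_{e-1}r_e+X_{e-1}x_e)+|z_e|^2,&e\le i,\\ 2(R_ir_e+X_ix_e),&e>i,\end{cases}$$

with $R_0=X_0=0$.

The second-order Taylor polynomial of $\ell_e$ at $q=0$ is $(\sum_{k\ge e}q_k)^2$. So at $q^0=(0,0,-t)$ the matrix $J:=\partial v/\partial q$ has entries

$$J_{ik}=2X_{\min\{i,k\}}+2t\sum_{e\le k}c_{ie}+O(t^2).$$

In particular $J_{ii}\ge2X_i$ for small $t$. For $i<k$,

$$\log\frac{J_{ik}}{J_{ki}}=2t\sum_{i<e\le k}(\rho_ir_e+x_e)+O(t^2).$$

Therefore

$$\log\frac{J_{12}J_{23}J_{31}}{J_{21}J_{32}J_{13}}=2(\rho_2-\rho_1)r_3t+O(t^2).$$

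The hypotheses give $(\rho_2-\rho_1)r_3\neq0$. Hence one of the two cyclic orders on $\{1,2,3\}$, with successor $i^+$ and predecessor $i^-$, satisfies

$$\Lambda:=\prod_i\frac{J_{ii^+}}{J_{ii^-}}\ge1+c_1t,\qquad c_1>0.$$

*Step 2: the ratings.* Choose bank sizes $H_i>0$ with

$$J_{ii^+}H_{i^+}=\Lambda^{1/3}J_{ii^-}H_{i^-},\qquad i=1,2,3.$$

These equations are consistent by the definition of $\Lambda$, and the ratios of the $H_i$ stay bounded as $t\to0$. Scale so that $\max_iH_i=\eta t$, with $\eta\le1$. Put

$$A_i:=J_{ii^-}H_{i^-},\qquad \mu_i:=J_{ii^+}H_{i^+}-A_i\ge c_2\eta t^2,\qquad c_2>0 .$$

On $\mathcal Q$, the voltage differs from the affine function $v(q^0)+J(q-q^0)$ by $O(\eta^2t^2)$. Fix $\eta$, independently of $t$ and $m$, so that this error is at most $\min_i\mu_i/8$.

Divide bank $i$ into $m$ capacitors of rating $H_i/m$. Give the $l$-th of them the thresholds

$$v^{\rm on}=v_i(q^0)+A_i+(l-1)\frac{J_{ii}H_i}{m}+\frac{\mu_i}4,\qquad 
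v^{\rm off}=v_i(q^0)+A_i+l\,\frac{J_{ii}H_i}{m}+\frac{3\mu_i}4 .$$

Its deadband is $J_{ii}H_i/m+\mu_i/2$. Its step and its exact step are at most $J_{ii}H_i/m+\mu_i/4$. By Step 1, $\varepsilon$ lies between two positive multiples of $t^2$. This gives the stated inequalities.

*Step 3: the cycle.* Let the set of banks that are on pass through

$$\{i^-\}\to\{i^-,i\}\to\{i\}\to\{i,i^+\}\to\{i^+\}\to\{i^+,i^-\}\to\{i^-\}.$$

Each bank switches on in the order $l=1,\dots,m$ and off in the reverse order. While a bank switches on, the only other bank that is on is its predecessor. While it switches off, the only other one is its successor.

The affine voltage just before an operation is therefore $v^{\rm on}-\mu_i/4$ or $v^{\rm off}+\mu_i/4$, respectively. The error is at most $\mu_i/8$, so every operation is permitted.

Finally let $m=1$. While capacitor $i$ is off, its affine voltage exceeds $v_i(q^0)$ by $A_i+\mu_i$, then by $2A_i+\mu_i$, then by $A_i$. While it is on, that voltage exceeds $v_i(q^0)+J_{ii}H_i$ by $A_i$, then by $0$, then by $A_i+\mu_i$. In each list only the last value permits an operation, even after allowing for the error. ∎

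### C. Proof of Theorem 4

**Lemma 4:** Let a simple network satisfy C1 and C2 with $\lambda^3\zeta\le1/40$, and put $\kappa:=20\lambda^3\zeta$. There is a norm on $\mathbb R^N$ such that, throughout $\mathcal Q$,

$$d^TMd\ge\|d\|^2,\qquad |d'^{\,T}Md-d^TMd'|\le2\kappa\|d\|\|d'\|.$$

**Proof:** Let $\|w\|_B^2=w^HBw=\sum_eb_e|\nabla_ew|^2$, and let $\|\cdot\|_*$ be the dual norm. Since $|w^HYw|\ge\|w\|_B^2$ and $1/|z_e|\le\lambda b_e$,

$$\|w\|_B\le\|Yw\|_*\le\lambda\|w\|_B. \tag{9}$$

We first bound entrywise multiplication by $\phi:=V-\mathbf 1$. Lemma 1 gives $|\phi_i|\le\zeta$. Let $\langle\cdot\rangle_e$ be the average over the two ends of line $e$, and put

$$A^2:=\sum_eb_e|\nabla_e\phi|^2\langle|w|^2\rangle_e .$$

Test the equation $Y\phi=I$ against $\bar\phi|w|^2$:

$$\sum_i\bar\phi_i|w_i|^2I_i=\sum_e\frac{|\nabla_e\phi|^2\langle|w|^2\rangle_e+\nabla_e\phi\,\langle\bar\phi\rangle_e\nabla_e|w|^2}{z_e}.$$

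We have $|I_i|\le D_{ii}$, $w^HDw\le\zeta\|w\|_B^2$ and $\big|\nabla_e|w|^2\big|\le2\langle|w|^2\rangle_e^{1/2}|\nabla_ew|$. Taking imaginary parts gives

$$A^2\le\zeta^2\|w\|_B^2+2\lambda\zeta A\|w\|_B,$$

so $A\le(2\lambda+1)\zeta\|w\|_B$. The product rule then gives $\|\phi w\|_B\le\zeta\|w\|_B+A\le4\lambda\zeta\|w\|_B$.

By the Neumann series, multiplication by $1/V$ is within $4.5\lambda\zeta$ of the identity in $\|\cdot\|_B$. By duality, the same holds for multiplication by $1/\bar V$ in $\|\cdot\|_*$.

Now let $w$ be the derivative of $V$ in the direction $d$. By (4),

$$Yw=-\mathrm jd/\bar V-\bar s\bar w/\bar V^2 .$$

The last term has dual norm at most $\zeta\|w\|_B$. With (9), this gives

$$\|w\|_B\le1.15\|d\|_*,\qquad\|w+\mathrm jZd\|_B\le5.65\lambda\zeta\|d\|_* .$$

Since $Md=\operatorname{Re}(w/V)$ and $B$ is real,

$$\|Md-(\operatorname{Im}Z)d\|_B\le11\lambda\zeta\|d\|_* .$$

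The matrix $\operatorname{Im}Z$ is symmetric, and $d^T(\operatorname{Im}Z)d=\|Zd\|_B^2\ge\lambda^{-2}\|d\|_*^2$. Both claims follow with $\|d\|^2:=0.7\lambda^{-2}\|d\|_*^2$. ∎

The hypothesis $\theta<1$ implies $\lambda^3\zeta<1/40$, so Lemma 4 applies.

Suppose the capacitors hunt under the worst-first rule. Then there is a cycle of states $q^t$, indexed by $t$ modulo $L$. Let $m_t>0$ be the largest violation in state $t$. For $l\ge0$ define

$$W_l:=2^{-l}\sum_t\int_{[q^t,\,q^{t+2^l}]}h^Tdq,$$

where each integral is along a straight segment. The integrals are bounded, so $W_l\to0$.

Switching capacitor $k$ on contributes at most $\sigma(\frac12\log v_k^{\rm on}-m_t+\delta/2)$ to $W_0$. Switching it off contributes at most $-\sigma(\frac12\log v_k^{\rm off}+m_t-\delta/2)$. Each capacitor switches on and off equally often, so

$$-W_0\ge\sigma\sum_t\Big(m_t+\frac{\Delta-\delta}2\Big). \tag{10}$$

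If capacitor $k$ is on in state $t$ and off in state $t'$, then $h_{i(k)}^t-h_{i(k)}^{t'}\le\Delta+m_t+m_{t'}$. For $t'=t+2^l$, the two states differ in at most $\min\{2^l,n\}$ capacitors. Lemma 4 therefore gives

$$\|q^t-q^{t'}\|^2\le(q^t-q^{t'})^T(h^t-h^{t'})\le\sigma\min\{2^l,n\}(\Delta+m_t+m_{t'}). \tag{11}$$

The quantity $2^{l+1}(W_l-W_{l+1})$ is the sum over $t$ of the integrals of $h^Tdq$ around the triangles $q^t,\ q^{t+2^l},\ q^{t+2^{l+1}}$. By Stokes' theorem and Lemma 4, a triangle with sides $d,d'$ contributes at most $\kappa\|d\|\|d'\|\le\frac\kappa2(\|d\|^2+\|d'\|^2)$ in absolute value. With (11),

$$|W_l-W_{l+1}|\le\kappa\sigma\min\{1,n2^{-l}\}\sum_t\Big(m_t+\frac\Delta2\Big).$$

Since $\sum_{l\ge0}\min\{1,n2^{-l}\}\le2+\log_2n$, we obtain $|W_0|\le\theta\sigma\sum_t(m_t+\Delta/2)$. Together with (10),

$$(1-\theta)\sum_t\Big(m_t+\frac\Delta2\Big)\le\frac{L\delta}2 .$$

This is impossible, because every $m_t$ is positive and $(1-\theta)\Delta\ge\delta$. ∎
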